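# Randomization beats the Fibonacci exponent: an elitist evolutionary algorithm with self-adaptation on unimodal functions of one variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $n$ evaluations, Fibonacci search locates the maximum of a strictly unimodal function on an interval with an error of order $e^{-\alpha n}$, where $\alpha=0.4812\ldots$ No deterministic algorithm guarantees more. Semenov and Terkel used this exponent as the benchmark for an evolutionary algorithm with self-adaptation, for which they reported $\alpha\approx0.09$. We prove that the benchmark can be exceeded. An elitist algorithm making one comparison per evaluation achieves $\alpha=0.494$ almost surely on every strictly unimodal function fixed in advance, with exponentially small failure probabilities that are uniform over the class. A second algorithm exceeds the Fibonacci exponent, by at least $10^{-4}$, even for the worst-case mean error. Conversely, a stochastic Lyapunov function shows that the exponent over this class is at most $0.56$ if new points are compared only with the best one, and at most $2/3$ if all comparisons are allowed.

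**Keywords**

Self-adaptation, Fibonacci search, Randomized algorithm, Convergence velocity, Stochastic Lyapunov function.

## 1 Self-Adaptation and Fibonacci Search

Let $K$ be the class of functions $f:[0,1]\to\mathbb R$ that increase strictly on $[0,z]$ and decrease strictly on $[z,1]$ for some $z=z_f$. Continuity is not assumed. An algorithm evaluates $f$ sequentially, and $\delta_n$ denotes the distance from $z$ to its estimate after $n$ evaluations. The function does not depend on the random numbers used by the algorithm.

DEFINITION 1.1. *The velocity of an algorithm is the supremum of those $\beta$ for which*
$$\sup_{f\in K}P\{\delta_n>e^{-\beta n}\}\to0 .$$

Put $\varphi=(1+\sqrt5)/2$. By the theorem of Kiefer (1953), the smallest value of $\sup_f\delta_n$ among deterministic algorithms is of exact order $\varphi^{-n}$. Their best velocity is therefore $\ln\varphi=0.4812\ldots$, that of Fibonacci and golden section search.

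Semenov and Terkel (2003) asked how self-adaptation compares with this optimum. Combining martingale arguments with simulation, they obtained exponential convergence on $f(x)=-|x|$, with an exponent of about $0.09$ per evaluation. Later analyses treat the sphere (Auger, 2005), scaling-invariant functions (Touré et al., 2023) and neighborhoods of nondegenerate optima (Gissler, 2026).

The work closest to ours is that of Wynn and Zhigljavsky (1993) and Pronzato et al. (2000). Their line searches have better ergodic rates than the golden section when $f$ is locally symmetric about its optimum. We know of no earlier improvement of the exponent on the whole class $K$.

We consider a single individual $(x,x^*)$, where $x$ determines the fitness and $x^*$ is a vector of control parameters.

REPLICATION. A displacement $\Delta$ and two control vectors $x^*_+,x^*_-$ are drawn from a law depending only on $x^*$. The offspring are $(x+\Delta,x^*_+)$ and $(x,x^*_-)$.

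SELECTION. The fitter offspring survives. We call the generation a *trial*, and a *success* if the first offspring survives.

As in the algorithm of Semenov and Terkel, the control parameters are inherited and are selected only through $x$. There are two differences. The old point is retained without being evaluated again, so a trial costs one evaluation. Also, the control parameters may depend on the displacement. The scheme is thus equivalent to a $(1+1)$ algorithm with a randomized success-based rule. Some change is necessary, since the original scheme has velocity below $0.367$ for every mutation law (Proposition 5.2).

Sections 2 and 3 construct an algorithm of velocity at least $\frac{72}{101}\ln2=0.4941\ldots$ Section 4 constructs one whose mean error is exponentially smaller than $\varphi^{-n}$, uniformly on $K$. Section 5 proves the upper bounds.

We write $x\succ y$ if $f(x)>f(y)$. Points outside $[0,1]$ are declared worse than all points inside, and worse the farther they are from $[0,1]$. Ties are resolved in favor of the left point. Then $\succ$ is a total order on $\mathbb R$, increasing up to $z$ and decreasing after $z$. Trials outside $[0,1]$ are counted as evaluations.

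## 2 Convergence on Randomly Shifted Grids

The algorithm of this section is a pattern search (Hooke and Jeeves, 1961) with a random starting point. Randomly shifted nested grids are a familiar device (e.g., Arora, 1998), and so is the analysis of a search path from its end (Pugh, 1990).

Fix an integer $k\ge2$ and start at a point $U$ uniformly distributed on $(0,1)$. The control parameters are a signed step $\sigma$ and positive integers $l,r$, which measure the room behind and ahead. The run consists of stages $t=0,1,\dots$ Stage $t$ begins with $l=r=k$ and $\sigma=\pm k^{-t-1}$, the sign being chosen by a fair coin.

In each trial a *jump rule* chooses an integer $1\le m<r$, with a law depending only on $(l,r)$. The offspring are
$$(x+m\sigma;\ \sigma,\,m,\,r-m)\qquad\text{and}\qquad(x;\ \sigma,\,l,\,m).$$
An offspring with $r=1<l$ is turned round, that is, $(\sigma,l,r)$ becomes $(-\sigma,r,l)$. When $l=r=1$, the stage ends. Every trial decreases $l+r$, so the number $N_t$ of trials in stage $t$ is less than $2k$.

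Let $x_t$ be the best point of the grid $\Lambda_t=U+k^{-t}\mathbb Z$, so that $x_0=U$. Then stage $t$ leads from $x_t$ to $x_{t+1}$. Indeed, $x_t\succ x_t\pm k^{-t}$, so at the beginning of the stage $x_{t+1}$ lies strictly between $x-l\sigma$ and $x+r\sigma$. By unimodality, each trial preserves this property. From the beginning of stage $t$ onwards, both $z$ and the current point lie within $k^{-t}$ of $x_t$, so the error is at most $2k^{-t}$.

Call a total order on $\mathbb Z$ *unimodal* if $0\succ1\succ2\succ\cdots$ and $0\succ-1\succ-2\succ\cdots$. Its $k$ best elements form a block $\{-p,\dots,q\}$ with $p+q=k-1$.

DEFINITION 2.1. *The cost $c$ of a jump rule is the supremum, over unimodal orders on $\mathbb Z$, of the mean number of trials in a stage with $|\sigma|=1$ whose starting point is uniformly distributed on the $k$ best elements.*

The next proposition shows that this average over starting points governs the run on every function.

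PROPOSITION 2.1. *For every $f\in K$ we have $EN_t\le c$. For every $\beta<(\ln k)/c$ there are $C,\gamma>0$ such that*
$$\sup_{f\in K}P\{\delta_n>e^{-\beta n}\}\le Ce^{-\gamma n}.\tag{2.1}$$

PROOF: Give each stage its own independent random numbers. Let $\mathcal A_t$ be generated by the set $\Lambda_t$ and the random numbers of stages $t,t+1,\dots$ These $\sigma$-algebras decrease with $t$. Since $x_t$ is a function of $\Lambda_t$, the variable $N_t$ is $\mathcal A_t$-measurable.

Given $\mathcal A_{t+1}$, the grid $\Lambda_{t+1}$ and its order are fixed. The grid $\Lambda_t$ is then equally likely to be any of the $k$ residue classes into which $\Lambda_{t+1}$ splits modulo $k^{-t}$. The $k$ best points of $\Lambda_{t+1}$ are consecutive. Each class therefore contains exactly one of them, and that point is the best of its class. Hence $x_t$ is uniformly distributed on these $k$ points, and
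$$E(N_t\mid\mathcal A_{t+1})\le c .$$

We use Hoeffding's (1963) inequality in its martingale form: $T$ adapted variables in $[0,B]$, with conditional means at most $c$, have sum at least $(c+\varepsilon)T$ with probability at most $\exp(-2\varepsilon^2T/B^2)$. Applied to $N_{T-1},\dots,N_0$ in this order, it gives
$$P\{N_0+\dots+N_{T-1}\ge(c+\varepsilon)T\}\le\exp\left(-\varepsilon^2T/(2k^2)\right).$$

Choose $\varepsilon>0$ with $\beta<(\ln k)/(c+\varepsilon)$, and put $T=\lfloor(n-1)/(c+\varepsilon)\rfloor$. Outside the event above, $T$ stages are complete after $n$ evaluations. Then $\delta_n\le2k^{-T}$, which is at most $e^{-\beta n}$ for all large $n$, independently of $f$. □

## 3 Convergence Velocity of the Evolutionary Algorithm

Suppose that $r>1$ and that the best grid point is $x+j\sigma$, where $-l<j<r$. If all remaining jumps of the stage equal $1$, the number of remaining trials is
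$$h(l,r,j)=\begin{cases}\min(j+1,\,r-1),&j>0,\\ 1+\min(1-j,\,l-1),&j\le0.\end{cases}\tag{3.1}$$
Unit jumps already suffice to pass the Fibonacci exponent.

PROPOSITION 3.1. *For $k=4$ the rule $m\equiv1$ has cost $23/8$. Its velocity is at least $\frac{8}{23}\ln4>\ln\varphi$.*

PROOF: By (3.1), starting points at distances $0,1,2,3$ from the best point need on average $2,\frac52,\frac72,\frac72$ trials. The four best points have distances $0,1,2,3$ or $1,0,1,2$, which gives the averages $23/8$ and $21/8$. Finally, $4^8=65536>64080>\varphi^{23}$. □

One longer jump in each stage increases the margin.

THEOREM 3.1. *Let $k=8$ and use the following jump rule.*

- *If $(l,r)=(1,7)$, then $m=3$.*
- *If $(l,r)=(1,8)$, then $m=3$ with probability $1/3$ and $m=4$ with probability $2/3$.*
- *Otherwise $m=1$.*

*This rule has cost $101/24$. Consequently, (2.1) holds for every $\beta<\frac{72}{101}\ln2=0.4941\ldots$*

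PROOF: Fix a unimodal order on $\mathbb Z$ and start at $-d$, where $0\le d\le7$.

If $d\ge1$ and $\sigma$ points towards $0$, the first trial succeeds and is followed by a jump of $3$. The stage has $2+h(1,3,d-1)$ trials if this jump fails, and $2+h(3,4,d-4)$ trials if it succeeds.

Otherwise the first trial fails, and the individual turns round and jumps by $m\in\{3,4\}$. The stage has $2+h(1,m,d)$ trials if this jump fails, and $2+h(m,8-m,d-m)$ trials if it succeeds.

For $d=0$ there are always $3$ trials. The other values are as follows, where brackets denote indicators.

| $d$ | towards $0$ (prob. $1/2$) | away, $m=3$ (prob. $1/6$) | away, $m=4$ (prob. $1/3$) |
|---|---|---|---|
| 1 | $3$ | $4+[2\succ-1]$ | $4+2[3\succ-1]$ |
| 2 | $4+[2\succ-1]$ | $4+[1\succ-2]$ | $5+[2\succ-2]$ |
| 3 | $4+[1\succ-2]$ | $4$ | $5$ |
| 4 | $4$ | $4$ | $4$ |
| 5 | $4$ | $5$ | $4$ |
| 6 | $5$ | $6$ | $5$ |
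| 7 | $5$ | $6$ | $5$ |

Multiply the mean number of trials by $6$. The constant terms for $d=0,\dots,7$ become
$$18,\ 21,\ 26,\ 26,\ 24,\ 25,\ 31,\ 31 .$$
The indicator terms, summed over $d$, become
$$X=4[2\succ-1]+4[1\succ-2]+2[2\succ-2]+4[3\succ-1].$$
Starting points to the right of $0$ give the mirror image
$$X'=4[-2\succ1]+4[-1\succ2]+2[-2\succ2]+4[-3\succ1].$$
The relations $3\succ-1$ and $-3\succ1$ cannot both hold, for they would produce the cycle $3\succ-1\succ-3\succ1\succ3$. The remaining indicators form complementary pairs. Hence $X+X'\le14$.

Now sum over the block $\{-p,\dots,q\}$ of the eight best points. By symmetry we may assume $q\le3$. For $q=0,1,2,3$ the constant terms add up to $202,192,187,188$, respectively.

- If $q=0$, all of $-1,\dots,-7$ are better than every positive integer, and the indicators contribute nothing.
- If $q=1$, only $4[1\succ-2]$ can be nonzero in $X$, and the starting point $1$ contributes at most $1+4$. The total is at most $201$.
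- If $q=2$ or $q=3$, the total is at most $188+14=202$.

The cost is therefore $202/(6\cdot8)=101/24$, and Proposition 2.1 applies. □

COROLLARY 3.1. *For every $f\in K$, almost surely $\delta_n\le e^{-0.494\,n}$ for all large $n$. The same holds for a strictly unimodal function on $\mathbb R$ with a maximum, if the run begins by climbing along $U+\mathbb Z$ to its best point.*

PROOF: Apply the Borel–Cantelli lemma to (2.1). On $\mathbb R$ the initial climb takes finitely many trials, and the analysis of the stages is unchanged. □

COROLLARY 3.2. *The maximum of a strictly unimodal array of length $L$ can be found without error by reading on average at most $\frac{101}{72}\log_2L+O(1)$ entries, for every such array.*

PROOF: Pad the array with decreasing entries to length $8^T$, where $T=\lceil\log_8L\rceil$. Place the entries at the points $(i-\frac12)8^{-T}$, choose $U$ uniformly among these points, and run $T$ stages. The proof of $EN_t\le c$ remains valid for $t<T$. □

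Here $101/72=1.4027\ldots$, whereas the optimal deterministic coefficient is $1/\log_2\varphi=1.4404\ldots$

## 4 Convergence Velocity of the Mean Error

Rare slow runs can dominate $E\delta_n$. Theorem 3.1 therefore leaves open whether Fibonacci search is optimal for the criterion $\sup_fE\delta_n$. We show that it is not, by perturbing the golden section rule. Put $\rho=1/\varphi$, so that $\rho+\rho^2=1$.

The points $U-1,U,U+1$ and the trial points divide $[U-1,U+1]$ into *gaps*. The individual, initially at $U$, stands between two gaps and faces one of them. It tries the point at fraction $s$ of the way across that gap, which divides the gap into a near part and a far part. After a success it faces the far part. After a failure it turns round.

The two initial gaps have label $0$. Ordinarily $s=\rho^2$, and a gap with label $a$ passes the label $a+\frac12$ to its far part and $\lfloor a\rfloor+1$ to its near part. If $a$ is an integer divisible by $12$, a die is cast first.

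- With probability $5/6$ the trial is *short*: $s=1/3$, and both parts get the label $a+1$.
- With probability $1/6$ it is *persistent*. The ordinary rule is used, except that if this trial succeeds and the next one fails, the individual does not turn round after that failure.

The control parameters are the lengths and labels of the two adjacent gaps, the direction, and one flag.

THEOREM 4.1. *For this algorithm there is a constant $C$ such that*
$$\sup_{f\in K}E\delta_n\le C\exp\left(-(\ln\varphi+10^{-4})\,n\right).$$

Almost surely $z$ is never an end of a gap. The individual always stands at the better end of the gap containing $z$, and a trial in its other adjacent gap fails. For an integer $a\ge0$, let $I_a$ be the gap with label $a$ that contains $z$, and let $n_a$ be the number of the trial that divides it. Then $n_0\le2$. We study
$$W_a=|I_a|\,\varphi^{\,n_a-n_0},\qquad g_a=W_{a+1}/W_a .$$

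Under the ordinary turning rule, a far part containing $z$ is divided one trial after its creation. A near part containing $z$ is divided two trials after its creation, whether the trial creating it succeeded or failed. This gives three cases.

*Ordinary label.* Trisect $I_a$ in the proportions $\rho^2:\rho^3:\rho^2$. Then $I_{a+1}$ is the piece containing $z$, whichever end of $I_a$ is better. The corresponding values of $n_{a+1}-n_a$ are $2,3,2$. Thus $g_a=1$.

*Short trial.* Here $g_a=\varphi^2/3$ if $z$ is in the near part, and $g_a=2\varphi/3$ otherwise.

*Persistent trial.* The pieces are those of the ordinary case, and the count changes in two situations. If $z$ is in the nearest piece and the first trial succeeds, one more trial is spent, so $g_a=\varphi$. If $z$ is in the middle piece and the second trial fails, one trial is saved, so $g_a=\rho$. Otherwise $g_a=1$.

In all cases $n_{a+1}-n_a\le3$ and $g_a\le\varphi$.

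PROPOSITION 4.1. *Suppose that $12$ divides $a$, that $I_a$ has a given length, and that the relative position of $z$ in $I_a$ is uniformly distributed. Then $Eg_a\le0.994$.*

PROOF: Take $|I_a|$ as the unit of length. When an interval of length $\ell$ containing $z$ slides to the right, its left end improves and its right end deteriorates. So there is a threshold $\kappa(\ell)\in[0,\ell]$: the right end is the better one when its distance from $z$ is below $\kappa(\ell)$, and the worse one when that distance is above $\kappa(\ell)$. Moving the left end farther left makes it worse, so $\kappa$ is nondecreasing.

By reflection we may assume $\mu=\kappa(1)\le\frac12$. Put $\nu=\min(\mu,\frac13)$.

In a short trial, $z$ lies in the near part with probability $\frac13+\nu$. The mean of $g_a$ is then
$$\left(\tfrac13+\nu\right)\tfrac{\varphi^2}{3}+\left(\tfrac23-\nu\right)\tfrac{2\varphi}{3}\le1.0101-0.2\nu .$$

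In a persistent trial, the event $g_a=\varphi$ occurs with the individual at the left end with probability $\kappa(\rho^2)$. It occurs with the individual at the right end with probability $\min(\mu,\rho^2)-\kappa(\rho^2)$. The event $g_a=\rho$ occurs whenever the relative position of $z$ lies in $(\rho^2,\rho-\mu)$, because $\kappa(\rho^3)\le\mu$. The mean of $g_a$ is therefore at most
$$1+\rho\min(\mu,\rho^2)-\rho^2\max(\rho^3-\mu,0)\le1-\rho^5+\nu\le0.9099+\nu .$$
The first inequality follows from $\rho+\rho^2=1$ when $\mu\le\frac13$, and from $\rho^3+\rho^5<\frac13$ otherwise.

With weights $5/6$ and $1/6$ the terms in $\nu$ cancel, leaving $0.9934$. □

PROOF OF THEOREM 4.1: During the run, the position of $z$ in its gap need not remain uniform. The eleven ordinary labels between two casts of the die compensate for this.

Let $12$ divide $a$. Given the length $\ell$ of $I_a$ and the relative position $w$ of $z$ in it, the ratio $W_{a+12j}/W_a$ depends only on $f$ and the subsequent dice. Denote its mean by $Q_j(\ell,w)$, and put
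$$B_j=\sup_\ell\int_0^1Q_j(\ell,w)\,dw,\qquad B_0=1 .$$

Fix $\ell$ and the first die, and identify $I_a$ with $[0,1]$. The values of $w$ split into at most seven intervals $Z$, on each of which both $g_a$ and the relative location $J\supset Z$ of $I_{a+1}$ are constant. The breakpoints are the two possible division points, the threshold of $I_a$ and, for a persistent trial, the thresholds of the three pieces.

For $w\in Z$, the gap $I_{a+12}$ is the cell containing $w$ in the partition of $J$ obtained by eleven successive trisections. This partition does not depend on $w$, and its cells have length at most $\rho^{22}$. Moreover, $W_{a+12}/W_a=g_a$.

Since $Q_j\ge0$, we may enlarge the integration over $Z\cap D$ to the whole of a cell $D$. The contribution of that cell is then at most $g_a|D|B_j$. The cells meeting $Z$ have total length at most $|Z|+2\rho^{22}$. Summing over $Z$, averaging over the die and using Proposition 4.1, we obtain
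$$B_{j+1}\le\left(0.994+14\varphi\rho^{22}\right)B_j\le0.995\,B_j .$$
The position of $z$ in $I_0$ is uniform and $W_0=1$. Hence $EW_{12j}\le0.995^j$.

After $n\ge2$ trials, let $a$ be the largest integer with $n_a\le n$, and put $j=\lfloor a/12\rfloor$. Then $n_a\ge n-2$, so the error is at most
$$|I_a|\le\varphi^{4-n}W_a\le\varphi^{5-n}W_{12j}.$$
Also $n<n_{a+1}\le2+36(j+1)$. Therefore
$$E\delta_{n+1}\le\varphi^{5-n}\sum_{j>(n-38)/36}0.995^j .$$
Since $-\ln(0.995)/36>10^{-4}$, the theorem follows. □

## 5 Upper Bounds by a Stochastic Lyapunov Function

THEOREM 5.1. *A randomized algorithm that uses $f$ only through comparisons of evaluated points has velocity at most $2/3$. If it compares each new point only with the best earlier point, its velocity is at most $0.56$.*

In particular, comparisons cannot give the velocity $\ln2$ of bisection.

Following Yao (1977), we test the algorithm on a random function. Our function is built from the random cutting of an interval, the one-dimensional case of the process of Roy and Teh (2009). Let $z,c_1,c_2,\dots$ be independent and uniform on $(0,1)$. For $x\ne z$, let $T(x)$ be the index of the first *cut* $c_i$ lying between $x$ and $z$. Put
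$$f(x)=-\frac1{T(x)-|x-z|},\qquad f(z)=0 .$$
Almost surely $f\in K$. For $x<z<y$, we have $x\succ y$ exactly when the first cut in $(x,y)$ lies to the right of $z$.

Conditioning on its random numbers, we may assume that the algorithm is deterministic. We may also give it the evaluations at $0$ and $1$ for free.

For the restricted class, the latter step needs a remark, since the best point may now be a free endpoint. A new point that beats this endpoint beats all earlier points. A new point that loses to it lies on the opposite side of $z$, as do all the algorithm's own earlier points, so its rank among them is known. Thus the original algorithm can be simulated by comparisons with the overall best point.

The evaluated points divide $[0,1]$ into gaps, and $z$ lies in a gap adjacent to the best point.

PROPOSITION 5.1. *Condition on the observed comparisons and on the gap $I$ containing $z$. Rescale $I$ to $(0,1)$, with the best point at $0$. Then $z$ has density $2(1-w)$. A trial at $s\in(0,1)$ fails with probability $s$, succeeds with $z<s$ with probability $s(1-s)$, and succeeds with $z>s$ with probability $(1-s)^2$.*

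PROOF: A given history fixes the evaluated points. On $\{z\in I\}$, their ranking is determined by the sequence of gaps into which the cuts fall and by the side of $z$ on which the first cut in $I$ falls. The sequence of gaps is independent of $z$ and of the successive positions of the cuts within $I$.

Consequently the position $w$ of $z$ and the positions $c'_1,c'_2,\dots$ of the cuts in $I$ are distributed as independent uniform variables conditioned on $c'_1>w$. This event has probability $1/2$. The stated density and the probability $(1-s)^2$ follow.

The trial fails exactly when $w<s$ and the first cut in $(0,s)$ exceeds $w$. This event implies $c'_1>w$ and has unconditional probability $s/2$. Its conditional probability is $s$, and the remaining probability is $s(1-s)$. □

PROOF OF THEOREM 5.1: Let $\ell_n$ be the length of the gap containing $z$ after $n$ evaluations, not counting the endpoints. Let $u$ and $v=1-u$ be the conditional probabilities of the two gaps adjacent to the best point, given the observed comparisons. An absent gap has probability zero. Define
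$$V_n=\ln\ell_n+\alpha\Phi_n,$$
where

- $\alpha=0.56$ and $\Phi_n=2\sqrt{uv}$ for the restricted class;
- $\alpha=2/3$ and $\Phi_n=\min(u,v)$ for the general class.

Write $E_n$ for expectation given the observed comparisons. We claim that
$$E_n(V_{n+1}-V_n)\ge-\alpha.\tag{5.1}$$
If the next trial divides neither adjacent gap, this follows from $0\le\Phi\le1$. Otherwise, suppose it divides the gap of probability $u$ at fraction $s$. By Proposition 5.1, the mean decrease of $\ln\ell_n$ is $uG(s)$, where
$$G(s)=-(2s-s^2)\ln s-(1-s)^2\ln(1-s).$$
We must show that $uG(s)\le\alpha(1-\Phi_n+E_n\Phi_{n+1})$.

1) In the restricted class there are two observable outcomes. The joint probabilities of a failure and each of the two new adjacent gaps are $us$ and $v$. For a success they are $us(1-s)$ and $u(1-s)^2$. Hence
$$E_n\Phi_{n+1}=2\sqrt{uvs}+2u\sqrt s\,(1-s)^{3/2}.$$
Since $v-2\sqrt{uv}\,(1-\sqrt s)\ge-u(1-\sqrt s)^2$, it suffices that
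$$G(s)\le0.56\left(2\sqrt s-s+2\sqrt s\,(1-s)^{3/2}\right).\tag{5.2}$$

2) In the general class a failure may reveal more. A success, however, determines the rank of the new point completely. Retaining only this outcome gives $E_n\Phi_{n+1}\ge u(1-s)\min(s,1-s)$. Since $1-\Phi_n\ge u$, it suffices that
$$G(s)\le\tfrac23\left(1+(1-s)\min(s,1-s)\right).\tag{5.3}$$

Both inequalities are proved in the Appendix, which establishes (5.1).

As $V_0=0$, we obtain $E\ln(1/\ell_n)\le\alpha(n+1)$. The density in Proposition 5.1 is at most $2$, so $P\{\delta_n\le\varepsilon\ell_n\}\le4\varepsilon$ for any estimate. It follows that
$$E\ln(1/\delta_n)\le\alpha(n+1)+1+\ln4 .$$
We may assume $\delta_n\le1$. For any positive $\beta$ satisfying Definition 1.1, the left side is at least $\beta n(1-o(1))$. Thus $\beta\le\alpha$. □

For the scheme of Semenov and Terkel, a branching count of the kind used by Teytaud and Gelly (2006) gives a smaller bound.

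PROPOSITION 5.2. *Suppose that each of $N$ parents produces $M$ offspring by a law depending only on that parent, that all $NM$ offspring are evaluated, and that the next parents are selected among them. If the initial population is independent of $f$ and the estimate is a generated point, the velocity is at most $(\ln M)/(NM)<0.367$.*

PROOF: Generate the complete forest of descendants without selection. Its first $t$ generations contain at most $N(t+1)M^t$ points, independent of $f$, and include every point of the actual run up to that time. Take $f(x)=-|x-z|$ with $z$ uniform, and put $t=\lceil n/(NM)\rceil$. Then
$$P\{\delta_n\le e^{-\beta n}\}\le2N(t+1)M^te^{-\beta n}.$$
This tends to zero if $\beta>(\ln M)/(NM)$. Finally, $(\ln M)/M\le(\ln3)/3$ for positive integers $M$. □

## 6 Concluding Remarks

1. The Fibonacci exponent is a limit for deterministic search only. Exceeding it requires neither smoothness nor symmetry of the objective function. A hill climber with a random start, random directions and a step divided by four at each stage already does so.

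2. The gain comes from the fact that one fixed function must answer consistently for all positions of the grid. Suppose instead that $z$ is uniform and an opponent declares every trial in the gap containing $z$ a success. Then $z$ remains uniform in its gap, and $G$ is replaced by the binary entropy $H(s)$. Since $H(s)\le(1+\min(s,1-s))\ln\varphi$, the argument of Section 5 with $\Phi=\min(u,v)$ restores the bound $\ln\varphi$.

3. The optimal randomized velocity is not determined here. It lies between $0.494$ and $0.56$ for the elitist scheme of Section 1, and between $0.494$ and $2/3$ for arbitrary comparison-based algorithms. Theorem 5.1 does not cover algorithms that use numerical values of $f$. We have not tried to optimize the constant $10^{-4}$ in Theorem 4.1.

## Appendix

**Proof of (5.2).** Put $y=\sqrt s$ and $S=(1-s)^{3/2}$. We use
$$-\ln s\le\frac1y-2+2\ln2\le\frac1y-0.61,\qquad-\ln(1-s)\le\frac{s}{\sqrt{1-s}} .$$
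These give $G(s)/y\le(2-y^2)(1-0.61y)+yS$. The difference between the right and left sides of (5.2), divided by $y$, is therefore at least
$$(1.12-y)S-0.88+0.66y+y^2-0.61y^3 .$$
The function $S$ is convex in $s$, and its tangent at $s=0.36$ gives $S\ge0.944-1.2y^2$. So the last expression is at least
$$0.59y^3-0.344y^2-0.284y+0.17728 .$$
This equals $(y-0.64)^2(0.59y+0.4112)+0.000672y+0.00885248$, which is positive.

**Proof of (5.3).** First let $s\le\frac12$. The tangent at $0.3$ gives $-s\ln s\le0.3+0.204s$, and the power series gives $-(1-s)\ln(1-s)\le s-s^2/2$. Hence
$$G(s)\le0.6+1.108s-1.704s^2+0.5s^3\le0.6+1.108s-1.454s^2 .$$
It follows that
$$2(1+s-s^2)-3G(s)\ge0.2-1.324s+2.362s^2>0,$$
since the last quadratic has negative discriminant.

Now let $s\ge\frac12$ and put $y=1-s$. From $-x\ln x\le1/e$ we get $G(s)\le(1+2y)/e$. The quadratic $\frac23(1+y^2)-(1+2y)/e$ also has negative discriminant, so it is positive. □
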